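# Parity is the least likely function of a wide random deep neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which binary classifier of strings of $n$ bits a wide random deep ReLU network is least likely to generate. For any fixed depth, any positive variances of the weights and biases, and all sufficiently large $n$, the minimum is attained only by the parity and its negation. A classifier that gives the same class to $E$ pairs of adjacent strings is more likely than the parity by a factor of at least $\exp(E/(n\ln n))$, and this exponent is optimal up to a constant. The parity has probability $2^{-(c_*+o(1))2^n}$, where $c_*\approx1.54$ depends neither on the depth nor on the variances. We also compute the log-probability of every classifier up to $o(2^n)$. For the parity of $k$ bits, it has a sharp transition at $n-2k=\sqrt{2n\ln\ln n}$.

## 1 Introduction

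A neural network with random weights defines a probability distribution $P$ on the binary classifiers of bit strings. This distribution is the prior in the PAC-Bayesian bounds of Valle-Pérez, Camargo and Louis [2], who found numerically that it favours compressible classifiers. De Palma, Kiani and Lloyd [1] expressed the bias in terms of the Hamming distance: at infinite width, at least of order $\sqrt{n/\ln n}$ bits of a given string must typically be flipped to change its class. They also observed that this kind of simplicity differs from having a short description. The parity has a short program but changes class at every flip, and they inferred that its probability is exponentially small in $n$.

Their example suggests a question that does not seem to have been asked: *which classifier is the network most biased against?* If description length governed the bias, the answer would be a look-up table with no structure. If sensitivity governs it, the answer should be the parity. Results on typical classifiers cannot decide this, since it requires comparing $2^{2^n}$ Gaussian integrals in dimension $2^n$.

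### 1.1 Our contribution

We work in the model of [1], with ReLU activation function and nonzero bias variance. Our results are the following:

- For $n\gg1$, the parity and its negation are the only two least likely classifiers. Every other classifier exceeds their probability by an explicit factor determined by its average sensitivity (Theorem 1).
- For every classifier $f$, the quantity $\ln(1/P(f))$ equals the value of an explicit convex program up to $o(2^n)$ (Theorem 2).
- We solve this program for the parity of any number of bits (Theorem 3). The full parity costs about $1.54$ bits per input string, while almost every look-up table costs one bit per string.

Theorem 1 does not follow from Theorem 2, whose error term is too large to separate the parity from its closest competitors. Its proof rests on sharp estimates for the eigenvalues of the ReLU kernel at degrees between about $n/2$ and $n$. It also needs a covariance bound for the network conditioned on computing the parity.

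### 1.2 Further related works

The closest result is by Bernstein and Yue [3], who bound the probability of any labelling from below in terms of the inverse kernel. A one-sided bound cannot identify the minimizer, and theirs is not tight for the parity. Combined with our eigenvalue estimates, it gives about $1.84$ in place of $1.54$.

Yang and Salman [4] diagonalized neural kernels on the Boolean cube. They found the asymptotics of the eigenvalues of fixed degree and proved the monotonicity $\lambda_j\ge\lambda_{j+2}$ used below. The prior on Boolean functions has also been studied through its bias towards unbalanced classifiers [5], for two-layer networks with discrete weights [6], and at large depth [7].

Several of our tools come from elsewhere. The role of the singularity of the ReLU kernel is known from [8, 9], and [9] also uses analytic continuation. The two time scales behind the constant $c_*$ are the classical mixing and separation times of the random walk on the cube [10, 11]. We write a Gibbs measure as a log-concave mixture of product measures, following Bauerschmidt and Bodineau [12]. Theorem 2 is a mean field approximation in the spirit of [13]. The error bound of [13] requires uniform convexity, which is exponentially weak here, so we give a direct proof.

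## 2 Setup and Gaussian process approximation

The network is fully connected, with $L\ge1$ hidden ReLU layers, inputs in $X=\{-1,1\}^n$ and a real output $\phi$. Its weights and biases are independent centered Gaussians. Each weight has variance $\sigma_w^2$ divided by the fan-in, and each bias has variance $\sigma_b^2$. We fix $L$ and $\sigma_w,\sigma_b>0$.

As in [1], the widths tend to infinity first. Up to a positive factor, $\phi$ is then a centered Gaussian process with covariance $\Sigma_{xx'}=F(x\cdot x'/n)$ [1, 14, 15]. Here $F=F_{L+1}$, where
$$F_1(t)=1-\alpha_1+\alpha_1t,\qquad F_l=1-\alpha_l+\alpha_l\,\Psi\circ F_{l-1},\qquad \Psi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
The constants $\alpha_l\in(0,1)$ depend only on $l,\sigma_w,\sigma_b$. For $f:X\to\{-1,1\}$ we put
$$P(f)=\mathbb P\big(\operatorname{sign}\phi(x)=f(x)\text{ for all }x\in X\big),$$
so that $P(-f)=P(f)$.

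Let $N=2^n$ and $[k]=\{1,\dots,k\}$. For $S\subseteq[n]$ let $\chi_S(x)=\prod_{i\in S}x_i$, and let $\chi=\chi_{[n]}$ be the parity. We regard $X$ as a group under coordinatewise multiplication. Every translation-invariant matrix on $X$ is diagonal in the basis $\{\chi_S\}$. The eigenvalue of $\Sigma$ on $\chi_S$ depends only on $j=|S|$, and we call it $\lambda_j$. We normalize the inverse covariance by
$$\lambda_*=\min\{\lambda_j:|2j-n|\le\sqrt n\ln n\},\qquad M=\lambda_*\Sigma^{-1},\qquad \mu_j=\lambda_*/\lambda_j .$$
Appendix A shows that $\Sigma$ is invertible and that $\lambda_*=\Theta((n\ln n)^{-3/2})$. For a matrix $B$ we write $B^f_{xx'}=f(x)B_{xx'}f(x')$. A change of variables gives
$$P(f)=\sqrt{\det M}\int_{(0,\infty)^X}e^{-z\cdot M^fz/2}\,\frac{dz}{(2\pi)^{N/2}}.\tag{1}$$

Let $\Phi$ be the standard Gaussian distribution function, and let $\tau_s$ be the Gaussian law $\mathcal N(s,1)$ conditioned to be positive. Its mean and variance are $\Lambda'(s)$ and $\Lambda''(s)$, where
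$$\Lambda(s)=\ln\int_0^\infty e^{sz-z^2/2}\frac{dz}{\sqrt{2\pi}}=\frac{s^2}2+\ln\Phi(s).$$
We have $\Lambda'(s)-s=\Phi'(s)/\Phi(s)$. With $s_+=\max(s,0)$ and a constant $c>0$,
$$1-\Lambda''(s)=\Lambda'(s)\big(\Lambda'(s)-s\big)\ge c\,e^{-s_+^2/2}.\tag{2}$$
For $s\ge0$ the product is at least $\Lambda'(0)\Phi'(s)$. For $s\le0$ it is positive and continuous, and it tends to $1$ as $s\to-\infty$.

Finally, for $m>0$ and $\mu\ge0$ we define
$$V(m)=\sup_{s}\{sm-\Lambda(s)\}-\frac{m^2}2,\qquad \kappa(\mu)=\inf_{m>0}\Big\{V(m)+\frac{\mu m^2}2\Big\}.$$
If $m=\Lambda'(s)$, then $V(m)=-\ln\Phi(s)-(m-s)^2/2$, $V'(m)=s-m$ and $V''(m)=1/\Lambda''(s)-1$. Thus $V$ is strictly convex and decreases from $\infty$ to $0$. The function $\kappa$ is continuous and increasing, with $\kappa(0)=0$ and $\kappa(1)=\ln2$.

## 3 Theoretical results

### 3.1 The least likely classifier

Let $E(f)$ be the number of unordered pairs of strings at Hamming distance one to which $f$ gives the same class. If $s(f)$ is the average sensitivity of $f$, then $E(f)=2^{n-1}(n-s(f))$. This vanishes only for $f=\pm\chi$. Our main result is proved in Appendix B.

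**Theorem 1 (least likely classifier).** *There is $n_0=n_0(L,\sigma_w,\sigma_b)$ such that for every $n\ge n_0$ and every classifier $f$,*
$$P(f)\ \ge\ P(\chi)\,\exp\left(\frac{E(f)}{n\ln n}\right).$$
*In particular, $\chi$ and $-\chi$ are the only minimizers of $P$. For $f=\chi_{[n-1]}$ we also have $P(f)\le P(\chi)\exp\big(5E(f)/(n\ln n)\big)$.*

*Remark 1.* For fixed $n$, the probability of each classifier under a finite network converges to $P(f)$ as the widths grow. So for $n\ge n_0$, the parity and its negation are also the least likely classifiers of all sufficiently wide finite networks.

*Remark 2.* The hypotheses cannot simply be dropped. If $L=1$ and $\sigma_b=0$, then $\phi(x)-\phi(-x)$ is linear in $x$ (compare [16]). Every odd classifier that occurs is then a linear threshold function, so $P(\chi_{[3]})=0$. For even $n\ge4$, however, $\lambda_n>0$ and hence $P(\chi)>0$. By continuity, $P(\chi_{[3]})<P(\chi)$ also holds when $\sigma_b>0$ is small enough in terms of $n$. Therefore $n_0$ must depend on the kernel.

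### 3.2 The probability of a given classifier

The next two theorems are proved in Appendix C.

**Theorem 2 (log-probability of every classifier).** *Uniformly in $f$ as $n\to\infty$,*
$$\ln\frac1{P(f)}=\min_{u\in(0,\infty)^X}\Big\{\sum_{x\in X}V(u_x)+\frac12\,u\cdot M^fu\Big\}+o(2^n).$$
*All but a vanishing fraction of the classifiers satisfy $P(f)=2^{-(1+o(1))2^n}$.*

**Theorem 3 (parities).** *Fix $\eta\in(0,1)$ and $\gamma\in[\frac12,1]$, and let $k$ depend on $n$. Then*
$$\lim_{n\to\infty}\frac1{2^n}\ln\frac1{P(\chi_{[k]})}=\begin{cases}0&\text{if } 2k-n\le-(1+\eta)\sqrt{2n\ln\ln n},\\[2pt] \ln2&\text{if } -(1-\eta)\sqrt{2n\ln\ln n}\le2k-n\le n^{1/2+o(1)},\\[2pt] \kappa\big((2\gamma)^{3/2}\big)&\text{if } 2k-n=n^{\gamma+o(1)}.\end{cases}$$

Theorems 1 and 3 together give
$$\min_fP(f)=P(\chi)=2^{-(c_*+o(1))2^n},\qquad c_*=\frac{\kappa(2^{3/2})}{\ln2}\approx1.54 .$$

### 3.3 Heuristic argument

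This subsection explains the constants and is not used in the proofs.

Consider the random walk on subsets of $[n]$ that starts from $\emptyset$ and toggles one random element at each step. The eigenvalues of the kernel $(x\cdot x'/n)^k$ are proportional to its law after $k$ steps. The ReLU kernel is a mixture of these kernels, with total weight of order $k^{-3/2}$ beyond $k$. A typical subset reaches its equilibrium probability after $\frac14n\ln n$ steps, but the full set needs twice as long. Hence almost all the eigenvalues are asymptotically equal, while that of the parity is smaller by a factor $2^{3/2}$. Replacing $\phi$ with a white noise whose variance is reduced by this factor in one direction gives $\kappa(2^{3/2})$.

For Theorem 1, we condition the network on computing the parity and ask what it costs to change some of its signs. The mean of the conditioned output favours the change, while its fluctuations can oppose it. Both effects have order $E(f)/(n\ln n)$, so the constants decide the outcome. Our estimates give a gain of at least about $2.39$ in these units and a loss of at most about $0.76$. The proof rounds these to $9/4$ and $1$.

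## 4 Conclusions

The least likely classifier of a wide random ReLU network is the most sensitive one, although it has a very short description. It is less likely than a typical look-up table by a factor doubly exponential in $n$. At this end of the distribution, the distinction drawn in [1] between insensitivity and Kolmogorov complexity is therefore decisive.

Our results are asymptotic. The error terms decay only logarithmically, and we have estimated neither $n_0$ nor the widths needed in Remark 1. Deep networks without biases and other activation functions remain open.

## Appendix A: The spectrum of the kernel

In the appendices $n$ is large, $\ell=\ln n$, and $c,C$ are positive constants depending only on $F$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $\langle\cdot\rangle$ for the uniform average over $S\subseteq[n]$ and $\oplus$ for the symmetric difference.

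Put $\Delta_j=2j-n$ and define $\gamma_j\in[\frac12,1]$ by $n^{\gamma_j}=\max(\Delta_j,\sqrt n)$. We call $j$ *low*, *central* or *high* according as $\Delta_j<-\sqrt n\,\ell$, $|\Delta_j|\le\sqrt n\,\ell$ or $\Delta_j>\sqrt n\,\ell$. By Hoeffding's inequality, $|S|$ is central for all but a fraction $2e^{-\ell^2/2}$ of the sets $S$.

**Proposition 1 (integral representation).** *All the Taylor coefficients of $F$ at $0$ are positive. For $t\in[-1,1]$,*
$$F(t)=G(t)+\int_0^\infty w(\theta)\,e^{-\theta(1-t)}\,d\theta .$$
*Here $G$ is a power series with $k$-th coefficient $O(r^{-k})$ for some $r>1$. The function $w$ is bounded, positive and decreasing, and $w(\theta)\sim c\,\theta^{-5/2}$ as $\theta\to\infty$.*

*Proof.* We have $\Psi(0)=1/\pi$ and $\Psi'(t)=\frac12+\frac1\pi\arcsin t$. So the coefficients of $\Psi$ are nonnegative and sum to one, and infinitely many are positive, including the linear one. Since $0<\alpha_1<1$, all the coefficients of $F_2,F_3,\dots$ are positive. Moreover, $\Psi$ maps the open unit disc into itself. Hence $F$ is analytic in the disc $\{|F_1(t)|<1\}$, which contains every $t\ne1$ with $|t|\le1$.

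Near $t=1$ put $t=1-s^2$. Since $\arccos(1-s^2)=2\arcsin(s/\sqrt2)$, the function
$$\Psi(1-s^2)=1-s^2+\tfrac{2\sqrt2}{3\pi}s^3+\cdots$$
extends analytically from $s>0$ to a neighbourhood of $s=0$. By induction, so does $F_l(1-s^2)=1-d_ls^2+B_ls^3+\cdots$, because $\sqrt{1-F_{l-1}(1-s^2)}=s\sqrt{d_{l-1}+O(s)}$ is analytic. The coefficients satisfy
$$d_l=\alpha_1\cdots\alpha_l,\qquad B_1=0,\qquad B_l=\alpha_l\Big(B_{l-1}+\tfrac{2\sqrt2}{3\pi}d_{l-1}^{3/2}\Big),$$
so $B_{L+1}>0$.

Thus $F$ is analytic on a disc of radius larger than one, slit along $[1,\infty)$. On the slit, $\rho(v)=\frac1\pi\operatorname{Im}F(1+v+i0)\sim B_{L+1}v^{3/2}/\pi$ as $v\to0$. Choose $r>1$ inside this disc with $\rho>0$ on $(0,r-1]$. Cauchy's formula on the boundary of the slit disc of radius $r$ gives
$$F(t)=G(t)+\int_0^{r-1}\frac{\rho(v)}{1+v-t}\,dv,$$
where $G$ is the contribution of the circle. The identity extends to $t=1$ by continuity. The claim follows with $w(\theta)=\int_0^{r-1}\rho(v)e^{-\theta v}dv$. ∎

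Let $\lambda_j^{(k)}$ be the eigenvalue of degree $j$ of the kernel $(x\cdot x'/n)^k$. Factorizing $e^{\theta x\cdot x'/n}$ over the coordinates gives
$$\sum_{k\ge0}\frac{\theta^k}{k!}\lambda_j^{(k)}=N\sinh^j\!\Big(\frac\theta n\Big)\cosh^{n-j}\!\Big(\frac\theta n\Big)=e^\theta\,\Pi_j(e^{-2\theta/n}),\qquad \Pi_j(\epsilon)=(1+\epsilon)^{n-j}(1-\epsilon)^j .$$
So $\lambda_j^{(k)}$ is nonnegative, vanishes for $k<j$ and is positive for $k=j$. The identity $\cosh^2-\sinh^2=1$ shows that $\lambda_j^{(k)}\ge\lambda_{j+2}^{(k)}$. Consequently all the $\lambda_j$ are positive and $\lambda_j\ge\lambda_{j+2}$.

For $0\le\epsilon<1$ we have
$$\Pi_j(\epsilon)=(1-\epsilon^2)^{n/2}e^{-\Delta_j\operatorname{artanh}\epsilon}\le\exp\big(-\Delta_j\epsilon-\min(j,\tfrac n2)\,\epsilon^2\big).\tag{3}$$
For $\Delta_j<0$ the inequality follows from $\Pi_j=(1-\epsilon^2)^j(1+\epsilon)^{-\Delta_j}$.

If $j$ is not low, taking $\theta=k$ above gives $\lambda_j^{(k)}\le C\sqrt k\,e^{\sqrt n\ell}$. Only the terms $k\ge j\ge n/3$ of $G$ contribute to $\lambda_j$. Therefore, for $j$ not low,
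$$\lambda_j=\int_0^\infty w(\theta)\,\Pi_j(e^{-2\theta/n})\,d\theta+O(e^{-cn}).\tag{4}$$

**Proposition 2 (eigenvalues).** *The following estimates hold uniformly in $j$, $t$ and $T$.*

1. *We have $\mu_j\le3$, and $\mu_j\le1$ unless $j$ is high. Fix $\eta\in(0,1)$. Then $\mu_j=o(1)$ if $\Delta_j\le-(1+\eta)\sqrt{2n\ln\ell}$, and $\mu_j=(2\gamma_j)^{3/2}+o(1)$ if $\Delta_j\ge-(1-\eta)\sqrt{2n\ln\ell}$. In particular, $\mu_n\to2^{3/2}$.*
2. *We have $\langle|\mu_{|S|}-1|\rangle\to0$, $\ \langle|\ln\mu_{|S|}|\rangle\to0$ and $\langle1_{|S|\text{ central}}/\mu_{|S|}\rangle\to1$.*
3. *For $1\le t\le n$, $\ \mu_n-\mu_{n-t}\ge(3-o(1))\,\mu_n\,t/(n\ell)$, with asymptotic equality for $t=1$.*
4. *For $T\subseteq[n]$, $\ \big\langle(\sqrt{\mu_{|S|}}-\sqrt{\mu_{|S\oplus T|}})^2\big\rangle\le(\frac32+o(1))\,|T|/(n\ell)$.*

*Proof.* Let $W(\theta)=\int_\theta^\infty w$, so that $W(\theta)\sim\frac23\theta w(\theta)$. Put $\omega=W(n\ell/4)=\Theta((n\ell)^{-3/2})$.

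*Part 1.* Let $j$ be not low and $D=n^{\gamma_j}$. We split (4) according to the value of $\epsilon=e^{-2\theta/n}$ and use (3).

- If $\epsilon\ge\ell^2/D$, then $\Pi_j\le e^{-\ell^2}$. This is immediate if $D=\Delta_j$. If $D=\sqrt n$, the exponent in (3) is at most $\ell v-v^2/3$, where $v=\sqrt n\,\epsilon\ge\ell^2$.
- If $\epsilon\le1/(D\ell^2)$, then $\Pi_j=1+o(1)$. This range contributes $(1+o(1))W(\gamma_jn\ell/2)\sim(2\gamma_j)^{-3/2}\omega$.
- The remaining $\theta$ form an interval of length $2n\ln\ell$, on which $w=\Theta(\omega/(n\ell))$ and $\ln\Pi_j\le(-\Delta_j)_+^2/(4j)$.

Hence
$$\frac{\lambda_j}\omega=(2\gamma_j)^{-3/2}+o(1)+\varrho_j,\qquad 0\le\varrho_j\le C\,\frac{\ln\ell}\ell\,\exp\frac{(-\Delta_j)_+^2}{4j}.$$
If $\Delta_j\ge-(1-\eta)\sqrt{2n\ln\ell}$, then $\varrho_j\le C\ell^{-\eta}\ln\ell\to0$. Since $\gamma_j\to\frac12$ for central $j$, we get $\lambda_*\sim\omega$. Together with $\lambda_j\ge\lambda_{j+2}$, this proves all of Part 1 except the claim $\mu_j=o(1)$.

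By monotonicity, it suffices to prove that claim for the two largest $j$ with $\Delta_j\le-(1+\eta)\sqrt{2n\ln\ell}$. For $0\le\epsilon-|\Delta_j|/n\le n^{-1/2}$,
$$\ln\Pi_j(\epsilon)=|\Delta_j|\epsilon-\frac{n\epsilon^2}2+o(1)\ge\frac{\Delta_j^2}{2n}-1 .$$
These $\epsilon$ lie in the third range and correspond to an interval of $\theta$ of length at least $cn/\sqrt{\ln\ell}$. So $\lambda_j/\omega\ge c\,\ell^{2\eta}/\sqrt{\ln\ell}\to\infty$.

*Part 2.* By Part 1, $\mu_{|S|}$ is bounded and tends to $1$ in probability, which gives the first limit. We also have $\langle\Pi_{|S|}(\epsilon)\rangle=1$. Splitting (4) at $\epsilon=\ell^2/\sqrt n$ therefore gives
$$\langle1_{|S|\text{ central}}\,\lambda_{|S|}\rangle\le W\big(\tfrac14n\ell-n\ln\ell\big)+O(e^{-\ell^2})\sim\lambda_*.$$
Thus $1_{|S|\text{ central}}/\mu_{|S|}$ tends to $1$ in probability and has mean at most $1+o(1)$. Being nonnegative, it converges in $L^1$. For the logarithm, use $|\ln\mu|\le|\mu-1|+|1/\mu-1|$ on the central sets. The other sets form a negligible fraction, and on them $|\ln\mu_{|S|}|\le n$ because $\lambda_j\le N$.

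*Part 3.* If $j<n$ is not low, (4) and a change of variables give
$$\lambda_j-\lambda_{j+1}=n\int_0^1w\Big(\frac n2\ln\frac1\epsilon\Big)(1+\epsilon)^{n-j-1}(1-\epsilon)^j\,d\epsilon+O(e^{-cn}).\tag{5}$$
Restrict the integral to $\epsilon\ge1/(n\ell)$ and bound the polynomial from below by $(1-\epsilon)^{n-1}$. Since $\lambda_n\sim W(n\ell/2)$,
$$\lambda_j-\lambda_{j+1}\ge(1-o(1))\,w(n\ell/2)=(3-o(1))\,\frac{\lambda_n}{n\ell}.\tag{6}$$
If $n-t$ is not low, summing (6) proves the claim, because $t/(n\ell)\to0$. If $n-t$ is low, then $\mu_n-\mu_{n-t}\ge1$ by Part 1. For $j=n-1$, splitting (5) at $\epsilon=\ell^2/n$ gives the matching upper bound $w(\frac n2\ln(n/\ell^2))+O(e^{-\ell^2})$.

*Part 4.* Any function of $S$ can be written as $g(S)=\sum_xg_x\chi_S(x)$, and then
$$\langle(g(S)-g(S\oplus T))^2\rangle=2\sum_xg_x^2\,(1-\chi_T(x)).$$
Since $1-\chi_T(x)\le\sum_{i\in T}(1-x_i)$, we may assume $|T|=1$. The average in question is then $\sum_jb_j(\sqrt{\mu_{j+1}}-\sqrt{\mu_j})^2$, where $b_j=2^{1-n}\binom{n-1}j$. The terms in which $j$ or $j+1$ is not central have a negligible sum.

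For the other terms, split (5) at $\epsilon=\ell^2/\sqrt n$ and use the beta integral $n\int_{-1}^1(1+\epsilon)^{n-j-1}(1-\epsilon)^jd\epsilon=2/b_j$. This gives
$$b_j(\lambda_j-\lambda_{j+1})\le2w\big(\tfrac14n\ell-n\ln\ell\big)+O(ne^{-\ell^2})=(12+o(1))\frac{\lambda_*}{n\ell}.$$
By (6), $\mu_j\le\mu_{j+1}$. For $0<a\le b$ we have
$$(b-a)^2\le\tfrac18\,(a^{-2}-b^{-2})(b^4-a^4),$$
because $(a+b)^2(a^2+b^2)\ge8a^2b^2$. With $a=\sqrt{\mu_j}$ and $b=\sqrt{\mu_{j+1}}$, the $j$-th term is thus at most
$$\frac{12+o(1)}{8n\ell}\,(\mu_{j+1}^2-\mu_j^2).$$
The sum telescopes, and $\mu_j\le1$ for central $j$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Inequalities for log-concave measures

Let $p$ have density proportional to $e^{-U}$ on an open convex set $\Omega\subseteq\mathbb R^d$. Assume that $U$ is smooth and that $\nabla^2U\succeq H_0\succ0$ for a constant matrix $H_0$. We write $\mathrm{KL}$ for the relative entropy and $W_2$ for the quadratic Wasserstein distance, and use three known inequalities.

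- **Brascamp–Lieb inequality** [17]. For smooth $g\in L^2(p)$, $\operatorname{Var}_pg\le\mathbb E_p[\nabla g\cdot(\nabla^2U)^{-1}\nabla g]$. In particular, $p$ and all its exponential tilts have covariance at most $H_0^{-1}$. Hence $u\cdot z$ is sub-Gaussian with parameter $u\cdot H_0^{-1}u$, in the sense that $\ln\mathbb E_pe^{tu\cdot(z-\mathbb Ez)}\le\frac{t^2}2u\cdot H_0^{-1}u$.
- **Transport inequality** [18], [19, Proposition 1]. If $\Omega=\mathbb R^d$ and $p'$ is absolutely continuous, there is a coupling of $y\sim p$ and $y'\sim p'$ with $\mathbb E[U(y')-U(y)-\nabla U(y)\cdot(y'-y)]\le\mathrm{KL}(p'\|p)$.
- **Talagrand's inequality** [18]. If $H_0=I$, then $W_2(p',p)^2\le2\,\mathrm{KL}(p'\|p)$.

### B.2 The network conditioned on the parity

Fix $S_0=[n]$ or $S_0=[n-1]$. The matrix $H=M^{\chi_{S_0}}$ is translation invariant, with eigenvalue $\nu_S=\mu_{|S\oplus S_0|}$ on $\chi_S$. In particular, $\nu_\emptyset\to2^{3/2}$.

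Let $p$ be the probability measure on $(0,\infty)^X$ with density proportional to $e^{-z\cdot Hz/2}$. It is the law of $|\phi|/\sqrt{\lambda_*}$ given that the network computes $\chi_{S_0}$. By translation invariance, its mean is a constant vector $m\mathbf1$, and each $\chi_S$ is an eigenvector of its covariance. We call the eigenvalue $c_S$.

**Proposition 3 (conditioned network).** *For large $n$, $\frac34\le\nu_\emptyset m^2\le1$. Moreover, $\langle(c_S-\frac13)_+\rangle$ is negligible.*

*Proof.* The orthant is a cone, so $\int e^{-tz\cdot Hz/2}dz$ is proportional to $t^{-N/2}$. Differentiating at $t=1$ gives $\mathbb E_p[z\cdot Hz]=N$, and hence $\nu_\emptyset m^2\le1$. Each $z_x$ is sub-Gaussian with parameter $(H^{-1})_{xx}=1/\lambda_*\le n^2$. We prove the remaining claims for an auxiliary measure and then transfer them to $p$.

*Step 1: the auxiliary measure.* Let $\delta=e^{-\ell^2/4}$, and let $\tilde\nu_S$ be the point of $[\delta,1-\delta]$ closest to $\nu_S$. Let $\tilde H$ have eigenvalue $\tilde\nu_S$ on $\chi_S$, and put $R=H-\tilde H$. By Proposition 2, the eigenvalues of $R$ satisfy $-\delta\le R_S\le3$, and $R_S\le\delta$ unless $|S\oplus S_0|$ is high. Thus $\langle|R_S|\rangle$ is negligible. Also $R_\emptyset\to2^{3/2}-1$.

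For $\beta\ge0$, consider the density proportional to $\exp(-\frac12z\cdot\tilde Hz-\beta\mathbf1\cdot z)$ on the orthant. Its mean is $\tilde m(\beta)\mathbf1$, where $\tilde m(\beta)$ is positive, continuous and decreasing. The scaling argument above gives $\tilde m(0)\le2$. We can therefore choose $\beta\in(0,6]$ with $\beta=R_\emptyset\tilde m(\beta)$. Call the resulting measure $\tilde p$, its mean $\tilde m\mathbf1$ and its covariance eigenvalues $\tilde c_S$. By the choice of $\beta$,
$$\frac{dp}{d\tilde p}\propto e^{-q},\qquad q(z)=\tfrac12(z-\tilde m\mathbf1)\cdot R\,(z-\tilde m\mathbf1).\tag{7}$$

*Step 2: its mean and covariance.* Put $A=I-\tilde H$, so that $0\prec A\prec I$. Draw $\tilde z\sim\tilde p$ and then $\tilde y\sim\mathcal N(A\tilde z,A)$. The joint density at $(z,y)$ is proportional to
$$\exp\big(-\tfrac12|z|^2+(y-\beta\mathbf1)\cdot z-\tfrac12y\cdot A^{-1}y\big).$$
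So, given $\tilde y$, the $\tilde z_x$ are independent with laws $\tau_{\tilde y_x-\beta}$. The density of $\tilde y$ on $\mathbb R^X$ is proportional to $e^{-U}$, where $K=\tilde H^{-1}-I$ and
$$U(y)=\tfrac12y\cdot K^{-1}y-\sum_x\ln\Phi(y_x-\beta),\qquad \nabla^2U=K^{-1}+\operatorname{diag}\big(1-\Lambda''(y_x-\beta)\big).$$
Both terms of the Hessian are positive definite. Hence $\tilde y_x$, whose mean is $\delta\tilde m$, is sub-Gaussian with parameter $K_{xx}$. By Part 2 of Proposition 2,
$$K_{xx}=\langle1/\tilde\nu_S\rangle-1\le\frac{\langle1_{|S|\text{ central}}/\mu_{|S|}\rangle}{1-\delta}+\frac{2e^{-\ell^2/2}}\delta-1\longrightarrow0 .$$

It follows that $\tilde m=\mathbb E\Lambda'(\tilde y_x-\beta)=\Lambda'(-\beta)+o(1)$. So $(\tilde m,\beta)$ converges to the solution of
$$m_*=\Lambda'(-\beta_*),\qquad\beta_*=(2^{3/2}-1)\,m_*,$$
which is unique because $\Lambda'$ is increasing. We have $m_*>0.52$, since otherwise $\beta_*<1$ and $m_*>\Lambda'(-1)=0.525\ldots$ By (2),
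$$1-\Lambda''(-\beta_*)=2^{3/2}m_*^2>0.76.\tag{8}$$

Let $u$ be a unit vector. Conditioning on $\tilde y$ gives
$$\operatorname{Var}(u\cdot\tilde z)=\sum_xu_x^2\,\mathbb E\Lambda''(\tilde y_x-\beta)+\operatorname{Var}\sum_xu_x\Lambda'(\tilde y_x-\beta).$$
Apply the Brascamp–Lieb inequality to the last term, keeping only the diagonal term of $\nabla^2U$. This yields
$$\operatorname{Var}(u\cdot\tilde z)\le\sum_xu_x^2\,\mathbb E\Big[\Lambda''+\frac{(\Lambda'')^2}{1-\Lambda''}\Big](\tilde y_x-\beta)=\mathbb E\,\frac{\Lambda''(\tilde y_x-\beta)}{1-\Lambda''(\tilde y_x-\beta)},$$
where the last expression does not depend on $x$. By (2), its integrand is at most $Ce^{\tilde y_x^2/2}$, and is uniformly integrable because $K_{xx}\to0$. By (8), the limit is less than $0.24/0.76$. So for large $n$,
$$\tilde c_S\le0.32\quad\text{for all }S.\tag{9}$$

*Step 3: relative entropy.* By (7) and Jensen's inequality,
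$$\mathcal D:=\mathrm{KL}(p\|\tilde p)\le\mathbb E_{\tilde p}q-\mathbb E_pq\le\tfrac12\sum_S|R_S|\,\tilde c_S+\tfrac\delta2\,\mathbb E_p|z-\tilde m\mathbf1|^2 .$$
The last expectation is $O(n^2N)$. Hence $\mathcal D/N$ is negligible.

*Step 4: Wasserstein distance.* Draw $z\sim p$ and then $y\sim\mathcal N(Az,A)$. Write $\tau_{y-\beta}$ for the product of the measures $\tau_{y_x-\beta}$. The chain rule gives
$$\mathrm{KL}(\operatorname{law}y\,\|\operatorname{law}\tilde y)+\mathbb E\,\mathrm{KL}\big(p(\cdot\,|\,y)\,\|\,\tau_{y-\beta}\big)=\mathcal D.\tag{10}$$
Couple $y$ and $\tilde y$ by the transport inequality, and put $d=y-\tilde y$. By (2), the function $s\mapsto-\ln\Phi(s-\beta)$ is convex, with second derivative at least $2/n$ on $(-\infty,\sqrt\ell+1]$. Therefore
$$\frac1n\sum_x\mathbb E\big[1_{\tilde y_x\le\sqrt\ell}\,\min(d_x^2,1)\big]\le\mathbb E\big[U(y)-U(\tilde y)-\nabla U(\tilde y)\cdot d\big]\le\mathcal D .$$
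The probability $\mathbb P(\tilde y_x>\sqrt\ell)\le e^{-\ell/(3K_{xx})}$ is negligible, since $K_{xx}\to0$. So $N^{-1}\sum_x\mathbb E\min(d_x^2,1)$ is negligible.

The fourth moment of $\tilde y_x$ is bounded. That of $y_x$ is $O(n^4)$, because $(Az)_x$ has bounded mean and sub-Gaussian parameter $(AH^{-1}A)_{xx}\le n^2$. The inequality $d_x^2\le\min(|d_x|,1)(1+d_x^2)$ and Cauchy–Schwarz now show that $\mathbb E|d|^2/N$ is negligible.

Since $\Lambda''\le1$, we have $\mathrm{KL}(\tau_s\|\tau_{s'})\le(s-s')^2/2$. Two applications of Talagrand's inequality give
$$W_2\big(p(\cdot\,|\,y),\tau_{\tilde y-\beta}\big)\le\sqrt{2\,\mathrm{KL}\big(p(\cdot\,|\,y)\,\|\,\tau_{y-\beta}\big)}+|d| .$$
Squaring, averaging and using (10), we obtain $W_2(p,\tilde p)^2\le4\mathcal D+2\mathbb E|d|^2$. So $W_2(p,\tilde p)^2/N$ is negligible.

*Step 5: conclusion.* Expanding any coupling of $p$ and $\tilde p$ in the orthonormal basis $\chi_S/\sqrt N$ gives
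$$(m-\tilde m)^2+\big\langle(\sqrt{c_S}-\sqrt{\tilde c_S})^2\big\rangle\le W_2(p,\tilde p)^2/N .$$
Thus $m\to m_*$, and (8) gives $\nu_\emptyset m^2\ge\frac34$ for large $n$. Finally, $c_S\le\frac{26}{25}\tilde c_S+26(\sqrt{c_S}-\sqrt{\tilde c_S})^2$, and $\frac{26}{25}\tilde c_S<\frac13$ by (9). ∎

**Proposition 4 (effect of the fluctuations).** *Uniformly in $T\subseteq[n]$,*
$$\sum_S(\nu_{S\oplus T}-\nu_S)\,c_S\le(1+o(1))\,\frac{N|T|}{n\ell}.$$

*Proof.* Assume $T\ne\emptyset$. Split vectors and matrices into blocks according to the sign of $\chi_T(x)$. Let $z\sim p$, $\xi=z-m\mathbf1$ and $h=-H_{+-}\xi_-$. The left-hand side equals
$$\mathbb E[\xi\cdot(H^{\chi_T}-H)\xi]=4\,\mathbb E[h\cdot\xi_+].$$
Given $z_-$, the density of $z_+$ on its orthant is proportional to
$$\exp\big(-\tfrac12z_+\cdot H_{++}z_++(h-mH_{+-}\mathbf1)\cdot z_+\big).$$
Let $\zeta(h)$ be the mean of this density, defined for every vector $h$. The Jacobian of $\zeta$ is the covariance, which is at most $H_{++}^{-1}$ by the Brascamp–Lieb inequality. Since $\mathbb Eh=0$,
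$$\mathbb E[h\cdot\xi_+]=\mathbb E\big[h\cdot(\zeta(h)-\zeta(0))\big]\le\mathbb E[h\cdot H_{++}^{-1}h].$$

For each pair $\{S,S'\}$ with $S'=S\oplus T$, let $e_\pm=(\chi_S\pm\chi_{S'})/\sqrt{2N}$. These vectors form orthonormal bases of the two blocks, and $H$ preserves the span of $e_+,e_-$. On this span, $H$ has diagonal entries $(\nu_S+\nu_{S'})/2$ and off-diagonal entries $(\nu_S-\nu_{S'})/2$. Also $\mathbb E(e_-\cdot\xi)^2=(c_S+c_{S'})/2$. Therefore
$$4\,\mathbb E[h\cdot H_{++}^{-1}h]=\sum_S\frac{(\nu_S-\nu_{S\oplus T})^2}{\nu_S+\nu_{S\oplus T}}\,c_S\le2\sum_S\big(\sqrt{\nu_S}-\sqrt{\nu_{S\oplus T}}\big)^2c_S .$$
Now use $c_S\le\frac13+(c_S-\frac13)_+$, the bound $\nu_S\le3$ and Part 4 of Proposition 2. The right-hand side is at most
$$\frac23\Big(\frac32+o(1)\Big)\frac{N|T|}{n\ell}+6N\big\langle(c_S-\tfrac13)_+\big\rangle ,$$
and Proposition 3 completes the proof. ∎

### B.3 Comparison of the probabilities

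Let $f$ be any classifier, and expand $g=f\chi_{S_0}=\sum_T\hat g(T)\chi_T$. Then $\sum_T\hat g(T)^2=1$ and $M^f=H^g$. By (1) and Jensen's inequality,
$$\ln\frac{P(f)}{P(\chi_{S_0})}=\ln\mathbb E_p\,e^{z\cdot(H-H^g)z/2}\ge\frac12\sum_{x,x'}H_{xx'}\,\mathbb E_p[z_xz_{x'}]\,\big(1-g(x)g(x')\big).$$
The matrix with entries $H_{xx'}\mathbb E_p[z_xz_{x'}]$ is translation invariant, so its quadratic form is diagonal in the basis $\{\chi_T\}$. Hence
$$\ln\frac{P(f)}{P(\chi_{S_0})}\ge\frac12\sum_T\hat g(T)^2\,\Gamma(T),\tag{11}$$
where
$$\Gamma(T)=\mathbb E_p[z\cdot(H-H^{\chi_T})z]=Nm^2(\nu_\emptyset-\nu_T)-\sum_S(\nu_{S\oplus T}-\nu_S)\,c_S .$$

Take $S_0=[n]$, so that $\nu_T=\mu_{n-|T|}$. By Part 3 of Proposition 2 and by Propositions 3 and 4, for large $n$ and all $T$,
$$\Gamma(T)\ge\Big(\frac94-1-o(1)\Big)\frac{N|T|}{n\ell}\ge\frac{N|T|}{n\ell}.$$
The number of adjacent pairs on which $g$ changes sign is $\frac N2\sum_T|T|\hat g(T)^2$. These are exactly the pairs on which $f$ agrees, so their number is $E(f)$. Thus (11) gives $\ln(P(f)/P(\chi))\ge E(f)/(n\ell)$.

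For the last assertion, take $S_0=[n-1]$ and $f=\chi$, so that $g=\chi_{\{n\}}$. Using $\nu_\emptyset m^2\le1$, the case $t=1$ of Part 3 of Proposition 2, and Proposition 4, we get $\Gamma(\{n\})\ge-(4+o(1))N/(n\ell)$. Since $E(\chi_{[n-1]})=N/2$, the assertion follows from (11). ∎

## Appendix C: Proof of Theorems 2 and 3

*Proof of Theorem 2.* The objective is strictly convex, and it diverges at the boundary of the orthant and at infinity. Let $u$ be its minimizer and $\mathcal I(f)$ its minimum. Define $s$ by $\Lambda'(s_x)=u_x$, and put $B=I-M^f$. Stationarity gives $s=Bu$, and hence
$$\mathcal I(f)=\tfrac12\,u\cdot Bu-\sum_x\Lambda(s_x).$$
Let the $z_x\sim\tau_{s_x}$ be independent, and let $\xi=z-u$. Completing the square in (1) gives
$$P(f)=\sqrt{\det M}\;e^{-\mathcal I(f)}\;\mathbb E\,e^{\xi\cdot B\xi/2}.$$
By Part 2 of Proposition 2, $\ln\det M=o(N)$.

The diagonal of $B$ is constant, and the $\xi_x$ are independent and centered with variances at most one. Jensen's inequality gives
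$$\ln\mathbb Ee^{\xi\cdot B\xi/2}\ge-\tfrac12|\operatorname{tr}B|\ge-\tfrac N2\big\langle|\mu_{|S|}-1|\big\rangle=-o(N).$$

For the upper bound, let $B_+$ be the positive part of $B$ and let $Z$ be an independent standard Gaussian vector. Since $\Lambda''\le1$, we have $\mathbb Ee^{v\cdot\xi}\le e^{|v|^2/2}$ for every $v$. The matrix $M^f$ has the same eigenvalues as $M$, so
$$\mathbb Ee^{\xi\cdot B\xi/2}\le\mathbb Ee^{Z\cdot B_+^{1/2}\xi}\le\mathbb Ee^{Z\cdot B_+Z/2}=\prod_{S:\,\mu_{|S|}<1}\mu_{|S|}^{-1/2}=e^{o(N)}.$$
None of these error terms depends on $f$, which proves the formula.

The constant trial vector $u_x=\Lambda'(0)=\sqrt{2/\pi}$ gives $\mathcal I(f)\le N\ln2+\frac1\pi f\cdot(M-I)f$. For uniformly random $f$,
$$\mathbb E|f\cdot(M-I)f|\le N\big\langle|\mu_{|S|}-1|\big\rangle=o(N).$$
So almost all $f$ satisfy $P(f)\ge2^{-(1+o(1))N}$. Conversely, at most a fraction $1/n$ of the classifiers can have $P(f)\ge n2^{-N}$. ∎

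*Proof of Theorem 3.* For $f=\chi_{[k]}$, the objective in Theorem 2 is translation invariant, so its unique minimizer is a constant vector. Since $M^f\mathbf1=\mu_k\mathbf1$, the minimum is $N\kappa(\mu_k)$. The claim follows from Part 1 of Proposition 2 and the continuity of $\kappa$. ∎
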